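# A short proof of the Samarov–Tsybakov oracle inequality, with an application to dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the oracle inequality of Samarov and Tsybakov for hold-out selection among $M\ge2$ square-integrable estimators of a bounded density. It consists of one exponential moment bound, at a scale that depends on the candidate, followed by the inequality $x\le e^x$. We assume a weaker form of their condition on the sup-norm errors of the candidates, drop their two polynomial growth conditions, and improve the leading factor from $1+C/\log^{1/4}M$ to $1+1/\log M$. With their sample split, the remainder is still of order $(\log^3M)/n$. The method also gives a short proof of their adaptive rate in the Gaussian multiple index model, where the link function and its first two derivatives are bounded. The kernel no longer has to be Lipschitz continuous.

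*AMS subject classifications:* 62G07, 62G20

*Key words and phrases:* density estimation, hold-out selection, oracle inequality, multiple index model

## 1 Introduction

Model selection aggregation asks for an estimator that performs almost as well as the best of $M$ given ones. For densities, it was studied by Yang (2000) and Catoni (2004) under the Kullback–Leibler loss, and by Devroye and Lugosi (2001) under the $L_1$ loss. Under the $L_2$ loss, the natural procedure is to minimize an unbiased estimate of the risk on held-out data. Wegkamp (1999) analyzed it for bandwidth selection. Samarov and Tsybakov (2007), cited below as ST, proved an oracle inequality for general candidates and used it to adapt to an unknown index space.

The difficulty in their theorem is that the candidates have no common sup-norm bound: only a weighted sum of their random sup-norm errors is controlled. ST apply Bernstein's inequality to each candidate, separate its Gaussian and exponential regimes, and estimate a boundary term and a tail integral in each. Related later results, such as those of van der Vaart, Dudoit and van der Laan (2006) for unpenalized cross-validation and of Bellec (2017) for a penalized convex aggregate, also rest on Bernstein's inequality. They are expressed through the worst constant in the family, which under the assumptions of ST costs an extra logarithm (Remark 2). We know of no other published proof of the full theorem.

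The proof in Section 2 uses no tail probabilities and no external result. Its ingredients are not new. The initial reduction is that of ST. Subtracting a fraction of the risk from the empirical process is standard, see Wegkamp (2003) and van der Vaart, Dudoit and van der Laan (2006). Exponential moments of such shifted variables are used by Balázs, György and Szepesvári (2016), and a related condition appears in Juditsky, Rigollet and Tsybakov (2008). Bounding a maximum by a threshold plus the sum of the excesses goes back to Lai and Robbins (1976). Varying scales are treated through tail bounds by Foster, Rakhlin and Sridharan (2015), and through exponential moments by Grünwald, Pérez-Ortiz and Mhammedi (2023). Our observation is that, when each excess is bounded by an exponential at its own scale, taking expectations produces exactly the kind of sum that ST assume to be small.

Section 3 treats the multiple index model. There, one binomial count replaces the truncation, the spatial net and the second use of Bernstein's inequality in ST.

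## 2 The oracle inequality

Let $X_1,\dots,X_n$ be i.i.d. with density $p$ on $\mathbf R^d$, and let $\|\cdot\|$ denote the $L_2$ norm. The sample is divided into parts $I_1$ and $I_2$ of sizes $n_1$ and $n_2$. The candidates $p_1,\dots,p_M$, $M\ge2$, are computed from $I_1$ and are almost surely square-integrable. The aggregate is $p_{\tilde N}$, where

$$
\tilde N=\arg\min_{1\le N\le M}J_N,\qquad J_N=\|p_N\|^2-\frac2{n_2}\sum_{I_2}p_N(X_i), \tag{1}
$$

and ties are broken in any measurable way. Write $b_N$ for the supremum of $|p_N-p|$ over the support of $p$. We make two assumptions.

**Assumption 1.** *For some finite constant $C_0$,*

$$
\sum_{N=1}^M\mathbf E\left[b_N\exp\left(-\frac{\log^2M}{b_N}\right)\right]\le C_0\log^2M, \tag{2}
$$

*where the expression in square brackets is $0$ if $b_N=0$ and $\infty$ if $b_N=\infty$.*

**Assumption 2.** *We have $p\le p_{\max}$ for some finite constant $p_{\max}$.*

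**Remark 1.** These assumptions follow from those of Theorem 1 in ST. That theorem requires Assumption 2, together with (2) with $\gamma_0\log^{7/4}M$ in place of $\log^2M$ in the exponent, where $\gamma_0\le1/12$. This implies (2), because $\gamma_0\log^{7/4}M\le\log^2M$ for $M\ge2$. It also requires $\sum_N\mathbf E\|p_N-p\|\le C_1n^{a_1}$ and $M\ge C_2n^{a_2}$, of which we keep only the consequence $p_N\in L_2$. Its conclusion has the leading factor $1+C/\log^{1/4}M$ and the remainder $C(\log^3M)/n$. Since $1/\log M\le2/\log^{1/4}M$, it is contained in the next result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n_2=\lfloor cn/\log M\rfloor$ with $c>0$ and $1\le n_2<n$. Then*

$$
\mathbf E\|p_{\tilde N}-p\|^2\le\left(1+\frac1{\log M}\right)\min_{1\le N\le M}\mathbf E\|p_N-p\|^2+C^*\frac{\log^3M}{n}, \tag{3}
$$

*where $C^*=10(12p_{\max}+1+C_0)/c$.*

**Proof.** Let $\mathbf E_2$ denote expectation given $I_1$. By (2), the $b_N$ are almost surely finite. For $0<\delta<1$, put $s=2p_{\max}/\delta$, $s_N=\max(s,b_N)$, $f_N=p_N-p$ and

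$$
Z_N=\sum_{I_2}\Big(f_N(X_i)-\int f_Np\Big),\qquad Y_N=Z_N-\frac{\delta n_2}{2}\|f_N\|^2 .
$$

Up to a term that does not depend on $N$, the criterion $J_N$ equals $\|f_N\|^2-2Z_N/n_2$. Hence $J_{\tilde N}\le J_N$ reads

$$
(1-\delta)\|f_{\tilde N}\|^2\le\|f_N\|^2+\frac2{n_2}\,(Y_{\tilde N}-Z_N). \tag{4}
$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, and $p_{\max}/s_N\le\delta/2$, every $X_i\in I_2$ satisfies

$$
\mathbf E_2\,e^{f_N(X_i)/s_N}\le1+\frac{\int f_Np}{s_N}+\frac{p_{\max}\|f_N\|^2}{s_N^2}\le\exp\left(\frac{\int f_Np+\delta\|f_N\|^2/2}{s_N}\right).
$$

By independence, $\mathbf E_2\,e^{Y_N/s_N}\le1$. Next, $x\le e^x$ gives, for every real $t$,

$$
Y_{\tilde N}\le t+\sum_{N=1}^Ms_N\,e^{(Y_N-t)/s_N}. \tag{5}
$$

Insert (5) into (4) and apply $\mathbf E_2$. As $\mathbf E_2Z_N=0$, we obtain

$$
(1-\delta)\,\mathbf E_2\|f_{\tilde N}\|^2\le\min_N\|f_N\|^2+\frac2{n_2}\Big[\,t+\sum_{N=1}^Ms_Ne^{-t/s_N}\Big]. \tag{6}
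$$

It remains to choose the parameters. Let $\ell=\log M$, $\delta=1/(1+\ell)$ and $t=s\ell+\ell^2$. Each $s_N$ equals $s$ or $b_N$, so $s_Ne^{-t/s_N}\le s/M+b_Ne^{-\ell^2/b_N}$. By (2), the square bracket in (6) has expectation at most

$$
2p_{\max}(1+\ell)^2+(1+C_0)\ell^2\le(12p_{\max}+1+C_0)\,\ell^2,
$$

where we used $1+1/\ell\le1+1/\log2<\sqrt6$. Now take expectations in (6). Since $(1-\delta)^{-1}=1+1/\ell<5/2$ and $n_2\ge cn/(2\ell)$, this gives (3). ∎

**Remark 2.** The individual scales $s_N$ are what yields the stated remainder. With one common scale, the usual bound on a maximum produces the term $(\log M)\,\mathbf E\max_Nb_N/n_2$. Condition (2), like its counterpart in ST, allows one candidate to have $b_N=\log^2M$, and this term is then of order $(\log^4M)/n$. One could instead apply a Bernstein-type deviation bound, such as the one used by Bellec (2017), to each candidate at its own scale, and then sum and integrate the tails. That route passes from exponential moments to probabilities and back to expectations. Inequality (5) makes both passages unnecessary.

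**Remark 3.** Inequality (6) holds for any split, under Assumption 2 and the finiteness of the $b_N$ alone. Since it is conditional on $I_1$, the threshold $t$ may depend on $I_1$. We use it in this form below.

## 3 Application to the multiple index model

Let $d\ge2$, let $\phi_k$ be the standard normal density on $\mathbf R^k$, and let $\mathcal B_k$ be the set of $d\times k$ matrices with orthonormal columns. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the Frobenius norm. The model of ST is

$$
p(x)=\phi_d(x)\,g(B^Tx),\qquad x\in\mathbf R^d, \tag{7}
$$

where $m\in\{1,\dots,d\}$, $B\in\mathcal B_m$ and the link function $g:\mathbf R^m\to[0,\infty)$ are all unknown. To each $k\le d$ and $A\in\mathcal B_k$ corresponds the estimator

$$
\hat p_{k,A}(x)=\frac{\phi_d(x)}{\phi_k(A^Tx)}\,\hat q_{k,A}(A^Tx),\qquad
\hat q_{k,A}(u)=\frac1{n_1h_k^k}\sum_{I_1}K_k\Big(\frac{A^TX_i-u}{h_k}\Big). \tag{8}
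$$

The next two conditions are Assumptions 4 and 5 of ST.

**Assumption 3.** *The function $g$ is twice differentiable, and $g$, $|\nabla g|$ and $\|\nabla^2g\|_2$ are bounded by a constant $L_g$.*

**Assumption 4.** *Each kernel $K_k$ vanishes outside $[-1,1]^k$ and satisfies $|K_k|\le K_{\max}<\infty$, $\int K_k=1$ and $\int zK_k(z)\,dz=0$.*

We first bound the risk when the dimension is correct and the matrix is arbitrary. Below, $C$ stands for constants that depend only on $d$, $L_g$ and $K_{\max}$.

**Proposition 1.** *In model (7), under Assumptions 3 and 4, for all $A\in\mathcal B_m$ and $0<h_m\le1$,*

$$
\mathbf E\|\hat p_{m,A}-p\|^2\le C\Big(h_m^4+\frac1{n_1h_m^m}+\|A-B\|_2^2\Big).
$$

**Proof.** Complete $A$ to an orthogonal matrix $(A|\tilde A)$ and write $x=Au+\tilde Av$. (If $m=d$, omit $v$ and the integral over $w$ below, and set $\phi_0=1$.) The density of $A^TX_1$ is $q=\phi_m\bar g$, where

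$$
\bar g(u)=\int g(B^TAu+B^T\tilde Aw)\,\phi_{d-m}(w)\,dw .
$$

Put $\bar p(x)=\phi_{d-m}(v)q(u)=\phi_d(x)\bar g(u)$. Since $B^T\tilde A=(B-A)^T\tilde A$ and $g$ is $L_g$-Lipschitz,

$$
|p(x)-\bar p(x)|\le L_g\|A-B\|_2\,(|x|+\sqrt d)\,\phi_d(x).
$$

Thus $\|p-\bar p\|\le C\|A-B\|_2$. Also, $\hat p_{m,A}(x)=\phi_{d-m}(v)\hat q_{m,A}(u)$ and $\int\phi_{d-m}^2\le1$, so

$$
\|\hat p_{m,A}-\bar p\|^2\le\int(\hat q_{m,A}-q)^2 .
$$

We are left with the risk of an ordinary kernel estimator of $q$. Its integrated variance is at most $(n_1h_m^m)^{-1}\int K_m^2$. For the bias, note that $B^TA$ has operator norm at most one, so differentiation under the integral shows that $\bar g$ satisfies Assumption 3. Hence $\|\nabla^2q(u)\|_2\le C(1+|u|^2)\phi_m(u)\le Ce^{-|u|}$. Taylor's formula and Assumption 4 give

$$
|\mathbf E\hat q_{m,A}(u)-q(u)|=\Big|\int K_m(z)\big(q(u+h_mz)-q(u)\big)\,dz\Big|\le Ch_m^2e^{-|u|}.
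$$

The integrated squared bias is therefore at most $Ch_m^4$, and the triangle inequality completes the proof. ∎

Now fix $a\ge2/5$. For each $k\le d$, let $Q_k\subset\mathcal B_k$ be an $n^{-a}$-net of $\mathcal B_k$ in the Frobenius norm, with cardinality at most polynomial in $n$. Such nets exist because $\mathcal B_k$ is a bounded subset of $\mathbf R^{dk}$, and those of ST are of this kind. Take $h_k\asymp n^{-1/(k+4)}$. Let $\hat p_{\tilde k,\tilde A}$ be selected by rule (1) among the $\hat p_{k,A}$ with $k\le d$ and $A\in Q_k$. The number $M$ of these candidates satisfies $\log M=O(\log n)$.

**Theorem 2.** *In model (7), let Assumptions 3 and 4 hold, and let $n_2=\lfloor cn/\log n\rfloor$ for a fixed $c>0$, with $1\le n_2<n$. Then, with the nets and bandwidths above,*

$$
\mathbf E\|\hat p_{\tilde k,\tilde A}-p\|^2=O\big(n^{-4/(m+4)}\big)\qquad\text{as }n\to\infty .
$$

**Proof.** The candidates are bounded and square-integrable, and $p\le L_g\phi_d\le L_g$. Let

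$$
H=\max_{k\le d,\;A\in Q_k}\ \sup_x|\hat p_{k,A}(x)|.
$$

Apply (6) with $p_{\max}=L_g$ and $\delta=1/2$, so that $s_N\le H+4L_g$, and with $t=(H+4L_g)\log M$. Taking expectations, we get

$$
\mathbf E\|\hat p_{\tilde k,\tilde A}-p\|^2\le2\min_{A\in Q_m}\mathbf E\|\hat p_{m,A}-p\|^2+\frac{4(\mathbf EH+4L_g)(1+\log M)}{n_2}. \tag{9}
$$

We have $n_1\sim n$, and some $A\in Q_m$ satisfies $\|A-B\|_2^2\le n^{-4/5}\le n^{-4/(m+4)}$. By Proposition 1, the first term on the right of (9) is $O(n^{-4/(m+4)})$. It suffices to show that $\mathbf EH=O(1)$, for then the second term is $O((\log^2n)/n)$.

For $X_i\in I_1$, let $\nu_{k,A,i}$ be the number of $X_j\in I_1$, $j\ne i$, such that $A^T(X_j-X_i)\in[-2h_k,2h_k]^k$. At a point $u$ where the $i$th summand in (8) is nonzero, at most $\nu_{k,A,i}$ other summands are nonzero. Since $\phi_d(x)/\phi_k(A^Tx)\le1$, it follows that

$$
H\le C\max_{k,A,i}\frac{1+\nu_{k,A,i}}{\mu_k},\qquad\text{where }\mu_k=4^dL_g\,n_1h_k^k . \tag{10}
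$$

The density of $A^TX_j$ is at most $L_g\phi_k\le L_g$. Given $X_i$, the count $\nu_{k,A,i}$ is therefore binomial with mean at most $\mu_k$, and so $\mathbf E\,e^{\nu_{k,A,i}}\le e^{(e-1)\mu_k}\le e^{2\mu_k}$. Put $V=\max_{k,A,i}(\nu_{k,A,i}-2\mu_k)_+$. Summing over the at most $Mn$ triples gives $\mathbf E\,e^V\le1+Mn$, and Jensen's inequality gives $\mathbf EV\le\log(1+Mn)$. By (10),

$$
\mathbf EH\le C\Big(2+\frac{1+\log(1+Mn)}{\min_k\mu_k}\Big)=O(1),
$$

because $\min_k\mu_k\asymp n^{4/(d+4)}$. ∎

**Remark 4.** This is the risk bound of Theorem 2 in ST, without their Lipschitz condition on the kernel. They note that standard lower bounds make the rate optimal even when $m$ and $B$ are known; we do not reprove that fact. Re-centering a window at a sample point and doubling its width, as in (10), is a familiar device for scan statistics and geometric graphs, see Penrose (2003). Finally, ST deduce their display (49), for a net point $B^*$, from a bound proved when the sample has index matrix $B^*$, although its index matrix is $B$. Proposition 1 accounts for this difference.
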